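\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\frob}{_{\mathrm F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\begin{document}
\begin{frontmatter}

\title{Closed-Loop State-Space Confidence Regions from Gaussian References: Valid for Any Exogenous Noise, of Gaussian Size under Quantile Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

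\begin{abstract}
The paper constructs non-asymptotic confidence regions for the matrices of a fully observed linear state-space model. The data are one trajectory collected under unknown linear feedback, and white Gaussian references serve as instruments. The coverage is at least the nominal one for every noise sequence that is independent of the references, without symmetry, independence over time, moments or stability. The size is governed by a quantile of the noise. Suppose that the references excite the loop, and that each one-dimensional projection of the noise and of the regressors stays below a given level for a fixed fraction of the time, conditionally on the past. Then the regions are as small as instrumental variable regions under white Gaussian noise of that level, up to a factor depending only on the fraction and on the number of reference lags. With $d$ regressors and $n$ observations, this means order $\sqrt{d/n}$ in operator norm and $1/\sqrt n$ for each entry, with no logarithmic factors. For fixed system constants, a sample size nearly linear in $d$ suffices. The algorithm uses only elementary linear algebra. An asymptotic lower bound and a finite sample stabilization certificate are also proved.
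\end{abstract}

\begin{keyword}
closed-loop identification, distribution-free methods, instrumental variables, heavy tails, robust control
\end{keyword}
\end{frontmatter}

\section{Introduction}

A controller designed from data can only be trusted as far as the \emph{uncertainty description} that comes with the model. Such a description should remain \emph{valid} when little is known about the disturbances. It should also be \emph{small}, in the norm that matters for control, even if the system has many states and the disturbances are occasionally very large.

The Sign-Perturbed Sums (SPS) method \cite{sps} gives exact finite sample coverage for independent symmetric noises. It has been extended to ARX systems \cite{volpe,care}, and Szentp\'eteri and Cs\'aji \cite{miv} generalized it to closed-loop state-space models using matrix-variate regression and instrumental variables (IVs). Their method, MIV-SPS, allows the components of a noise vector to be \emph{arbitrarily dependent}, and its coverage needs \emph{no moments}. For scalar systems, Campi and Weyer \cite{lscr} showed that a randomized input can replace the assumptions on the noise altogether.

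Much less is known about \emph{size} at this level of generality. The consistency theorem of \cite{miv} requires finite variances. The finite sample bounds for SPS \cite{sc1,sc2} concern scalar outputs and sub-Gaussian noises. Moreover, the outer ellipsoid of MIV-SPS is a weighted Frobenius ball. With $d_x$ states and $d$ regressors, it extends to order $\sqrt{d\,d_x/n}$ in operator norm even for Gaussian noise, although the estimation error in that norm is of order $\sqrt{d/n}$.

The theory of point estimation leaves a similar gap. Nearly optimal operator norm bounds are known for light tails \cite{simchowitz}, and closed-loop IV bounds appear in \cite{tawaha}. With four moments and repeated trajectories, the Gaussian rate is obtained up to a dimension factor \cite{kanakeri}. With more than two moments and one trajectory, a slower rate is proved for least squares \cite{yang}. The Huber estimator of \cite{kim} tolerates attacks, but is analyzed for sub-Gaussian disturbances. Without moments, Gaussian rates are available in polynomial time for scalar regression \cite{dorsi}, and for vector location when the noise is elliptical or has independent signs \cite{nst}. The latter conditions restrict exactly the dependence between components that \cite{miv} set out to allow.

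This paper shows that, with Gaussian references, heavy tails and arbitrary dependence between the components cost no dimension factor, and that the data can \emph{certify} this. The contributions are the following.
\begin{enumerate}
\item A \emph{rotating clipped IV} method (RC-IV) is proposed. It returns a matrix ellipsoid, as well as intervals for linear functionals. Their coverage is guaranteed for \emph{every} noise sequence independent of the references (Theorem~\ref{thm:cov}).
\item Under excitation and a conditional quantile bound, the regions have \emph{Gaussian size}, up to a factor depending only on the quantile's probability and the number of reference lags (Theorem~\ref{thm:size}). The noise may be biased, skewed, colored and non-stationary, and it need not have a mean.
\item An asymptotic \emph{lower bound} is proved for all methods with the same coverage guarantee, at every stable, excited loop with white Gaussian noise (Theorem~\ref{thm:low}). Its dependence on the dimension and on $n$ matches the upper bound if $d=O(d_x)$.
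\item Under the assumptions of item 2 and for fixed system constants, a stabilizing controller is \emph{certified} from a number of observations nearly linear in $d$ (Corollary~\ref{cor}). The link to robust control was left as future work in \cite{miv}.
\end{enumerate}
Unlike MIV-SPS, the method needs Gaussian references. Like that of the outer ellipsoids of \cite{miv}, its coverage is a lower bound rather than an equality.

Section~\ref{sec:set} gives the setting, and Section~\ref{sec:iv} explains why standard robust IV methods are not enough. Section~\ref{sec:alg} describes RC-IV and Section~\ref{sec:thm} states its guarantees. Section~\ref{sec:ctrl} treats robust stabilization, and Section~\ref{sec:end} concludes. The main proofs are in the appendices.

\section{Problem Setting}\label{sec:set}

We write $\norm\cdot$ for the Euclidean and the operator norm, $\ip MZ=\Tr(M\tr Z)$, and $[X;Y]$ for vertical stacking. The smallest singular value is $s_{\min}$. The target confidence probability is $1-\delta\in(0,1)$.

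A random matrix $Z$ is \emph{$\nu$-sub-Gaussian} if $\E e^{\ip MZ}\le e^{\nu^2\norm M\frob^2/2}$ for all $M$. If it has size $d_1\times d_2$, a union bound over $1/4$-nets of the two spheres \cite[Section 4.4]{vershynin} gives
\begin{equation}\label{net}
\PP\Big(\norm Z>4.5\,\nu\sqrt{d_1+d_2+\ln(1/\beta)}\Big)\le\beta,\qquad \beta\in(0,1).
\end{equation}

\subsection{Stochastic Linear State-Space Model}
As in \cite{miv}, the data come from
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=Fx_k+Gr_k,\qquad k=0,\dots,n-1,
\end{equation}
where $x_k\in\R^{d_x}$, $u_k\in\R^{d_u}$ and $r_k\in\R^{d_r}$ are observed. The four matrices are deterministic and unknown. Let
\[
d=d_x+d_u,\qquad \varphi_k=[x_k;u_k],\qquad \Theta^*=[A\tr;B\tr],\qquad C=A+BF .
\]

\subsection{Matrix-Variate Regression Formulation}
Choose a number of lags $L$ such that $m\doteq Ld_r\ge d$. We take one \emph{sample} from each block of $L$ time steps. For $1\le t\le n/L$ and $k=tL-1$, let
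\[
\psi_t=[r_k;\dots;r_{k-L+1}],\qquad y_t=x_{k+1},\qquad \bar\varphi_t=\varphi_k,\qquad \bar w_t=w_k .
\]
Let $\CF_t$ be generated by $x_0$, the \emph{whole} noise sequence, and $\{r_k:k<tL\}$. Unrolling the dynamics within a block gives
\begin{equation}\label{reg}
y_t=(\Theta^*)\tr\bar\varphi_t+\bar w_t,\qquad \bar\varphi_t=\Pi\tr\psi_t+\eta_t,
\end{equation}
where $\eta_t$ is $\CF_{t-1}$-measurable and $\Pi\in\R^{m\times d}$ is the unknown matrix with
\[
\Pi\tr=\big[\,[0;G],\ [I;F]BG,\ [I;F]CBG,\ \dots,\ [I;F]C^{L-2}BG\,\big].
\]

\subsection{Core Assumptions}
Coverage rests on one assumption.

\begin{assumption}\label{a1}
The references $\{r_k\}$ are i.i.d.\ standard normal vectors, independent of $(x_0,\{w_k\})$.
\end{assumption}

Thus, the noise can be any deterministic sequence. Additive errors in the measured state that is fed back are also covered if they are independent of the references, since they only change $w_k$. The next two assumptions are used only to bound the size.

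\begin{assumption}\label{a2}
$s\doteq s_{\min}(\Pi)>0$.
\end{assumption}

This holds if $G$ has full row rank and $(C,BG)$ is reachable in $L-1$ steps. If $B$ and $G$ are invertible, then $L=2$ suffices.

Given levels $\sigma,R>0$ and unit vectors $v\in\R^{d_x}$, $a\in\R^d$, call sample $t$ \emph{$(v,a)$-moderate} if $|v\tr\bar w_t|\le\sigma$ and $|a\tr\bar\varphi_t|\le R$.

\begin{assumption}\label{a3}
We have $\norm\Pi\le R$. There are $\kappa\in(0,1]$, an integer $h\ge1$, a filtration $\{\CG_t\}$ to which the samples are adapted, and events $\Omega_t\in\CG_t$ with $\PP(\bigcap_t\Omega_t)\ge1-\delta/4$, such that for all $0\le t\le n/L-h$ and all $\CG_t$-measurable unit vectors $v,a$,
\[
\frac1h\sum_{i=1}^h\PP\big(\text{sample $t+i$ is $(v,a)$-moderate}\,\big|\,\CG_t\big)\ge\kappa\quad\text{on }\Omega_t .
\]
\end{assumption}

The condition has the form of the block small-ball condition of \cite{simchowitz}, but it bounds the projections from above. It involves only one noise direction at a time. In stable loops, $\sigma$ can be a multiple of the largest directional \emph{median} of the noise.

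\begin{proposition}\label{prop}
Let \ref{a1} hold, $x_0=0$ and $w_k=\sum_{j=0}^k\Lambda_je_{k-j}$, where the $e_k\in\R^{d_x}$ are independent of each other and of the references. Assume that $\norm{\Lambda_j}$ and $\norm{[I;F]C^j}$ are at most $c_0\lambda^j$, with $0<\lambda<1$. Assume also that, for some $\alpha,\sigma_0,\sigma>0$,
\[
\PP(|v\tr e_k|>\sigma_0y)\le y^{-\alpha},\qquad \PP(|v\tr w_k|\le\sigma/3)\ge1/2
\]
for all $k$, all $y>0$ and all unit $v$. Then \ref{a3} holds with this $\sigma$ and
\[
\kappa=\tfrac1{16},\qquad R=c_1(\sigma_0+\norm G+\norm{BG}),\qquad h=\Big\lceil c_1\ln\frac{nm(1+R/\sigma)}{\delta}\Big\rceil,
\]
where $c_1$ depends only on $\alpha$, $c_0$ and $\lambda$.
\end{proposition}

The proof is in \ref{app:size}. The exponent $\alpha$ can be arbitrarily small, so Cauchy noise and much heavier tails are included.

\section{Instrumental Variable Methods with Fixed Scores}\label{sec:iv}

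Our benchmark is a stable loop with white $\mathcal N(0,\sigma^2I)$ noise. There, the optimally weighted IV estimate that uses $L$ lags at every time step has an error for which $(\Pi\tr\Pi)^{1/2}(\widehat\Theta^{\rm IV}-\Theta^*)$ is asymptotically $\sigma/\sqrt n$ times a standard Gaussian matrix.

The usual protection against heavy tails is to pass the residuals through a fixed \emph{score} $g:\R^{d_x}\to\R^{d_x}$. For i.i.d.\ symmetric noise, this replaces $\sigma^2I$ in the asymptotic covariance by
\[
\Sigma_g=\bar J^{-1}\,\E[g(w)g(w)\tr]\,\bar J^{-\mathrm T},\qquad \bar J=\E\nabla g(w).
\]
Let $g$ be odd and $1$-Lipschitz, with $\Tr\E\nabla g(\xi)\ge c\,d_x$ for a standard normal $\xi$ and a constant $c>0$. Examples are the identity, coordinatewise clipping at $1$, and radial clipping at $\sqrt{d_x}$.

Every such score loses a dimension factor. Integration by parts gives $\E\,\xi\tr g(\xi)\ge c\,d_x$. By the Cauchy--Schwarz inequality, some point $b$ has $\norm{g(b)}^2\ge c^2d_x$. Let $w$ be standard normal with probability $3/4$, and otherwise be spread symmetrically over small neighborhoods of $\pm b$. For every unit $v$, the median of $|v\tr w|$ is at most $1$. Yet, if $\bar J$ is invertible, then $\norm{\bar J}\le1$ gives
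\[
\norm{\Sigma_g}\ge\norm{\E\, g(w)g(w)\tr}\ge c^2d_x/5 .
\]
We therefore let the score adapt to the dependence between the components.

\section{Rotating Clipped Instrumental Variables}\label{sec:alg}

\subsection{Intuitive Idea of the Construction}
Both equations in \eqref{reg} lead to regressions of the form
\begin{equation}\label{prim}
z_t=H\tr\psi_t+\zeta_t\in\R^q,
\end{equation}
where $\zeta_t$ is determined before $\psi_t$ is drawn. Let $\clip_\tau$ be the projection onto $[-\tau,\tau]$. For a unit vector $v$, Stein's identity \cite{stein} says that
\[
\psi_t\clip_\tau(v\tr z_t)-Hv\,\mathbb I(|v\tr z_t|\le\tau)
\]
has conditional mean zero, whatever $\zeta_t$ is. This relation is \emph{exactly linear} in $H$, and its coefficient is observed. We call the event $|v\tr z_t|\le\tau$ a \emph{hit}.

Two devices turn this into a matrix estimate. First, the data are processed in $q$ rounds, and each round clips in the \emph{eigenbasis of the Gram matrix of the earlier clipped vectors}. After $T$ samples, this Gram matrix has norm at most $4T\tau^2$ for every data sequence. In a fixed basis, its norm could be $qT\tau^2$. Second, each basis vector is used only until it has collected a fixed \emph{quota} of hits. The total coefficient of $H$ is then a known multiple of the identity. If a quota is missed, the method abstains.

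The bound on the Gram matrix is proved with the barrier potential of Batson, Spielman and Srivastava \cite{bss}, in the form for semidefinite increments \cite{dhs}. The tail bound uses the Gaussian change of variables behind Ramer's formula \cite{ramer}. Coordinatewise normalization in a running eigenbasis has been used in optimization \cite{soap}. The division into an unconditional guarantee and a conditional promise not to abstain is in the spirit of testable learning \cite{rv}.

\subsection{Formal Confidence Region Construction}
Algorithm~\ref{alg1} estimates $H$ in \eqref{prim}. Eigenbases are chosen by a fixed measurable rule.

\begin{algorithm}[ht]
\caption{Rotating clipped regression $(\{\psi_t,z_t\}_{t=1}^T,\ \tau,\ \gamma)$}\label{alg1}
\begin{algorithmic}[1]
\STATE Set the round length $N=\lfloor T/q\rfloor$, the quota $N_0=\lceil\gamma T/q\rceil$, $S=0$ and $Q=0$.
\FOR{each of $q$ rounds}
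\STATE Compute an orthonormal eigenbasis $v_1,\dots,v_q$ of $Q$. Declare all $v_i$ active.
\FOR{each of the next $N$ samples $t$}
\STATE Let $g_t=\sum_{i\text{ active}}\clip_\tau(v_i\tr z_t)\,v_i$. Add $\psi_tg_t\tr$ to $S$ and $g_tg_t\tr$ to $Q$.
\STATE Record a hit for each active $v_i$ with $|v_i\tr z_t|\le\tau$. Deactivate the vectors that now have $N_0$ hits in this round.
\ENDFOR
\ENDFOR
\STATE If all quotas were met in all rounds, return $\widehat H=S/(qN_0)$. Otherwise, fail.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg2} applies this routine to consecutive segments of the samples. Its parameters are $\sigma,R>0$, $\gamma\in(0,1)$ and an integer $\ell$. We set
\begin{equation}\label{par}
T=\Big\lfloor\frac n{3L}\Big\rfloor,\quad T'=\Big\lfloor\frac T\ell\Big\rfloor,\quad
\varepsilon=\frac{20}\gamma\sqrt{\frac{2m+\ln(2(\ell+2)/\delta)}{T'}},\quad
\nu=\frac{13\,\sigma}{\gamma\sqrt T},
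\end{equation}
and require $1\le\log_2n\le\ell\le T$.

\begin{algorithm}[ht]
\caption{RC-IV $(\delta,L,\sigma,R,\gamma,\ell)$}\label{alg2}
\begin{algorithmic}[1]
\STATE \emph{Stage $0$.} Run Algorithm~\ref{alg1} on the first $T$ samples, with $z_t=\bar\varphi_t$ and $\tau_0=R$, to get $\widehat\Pi$.
\STATE Abstain if it fails, or if $9\varepsilon(R+\norm{\widehat\Pi})>s_{\min}(\widehat\Pi)$.
\STATE Set $V=\widehat\Pi\tr\widehat\Pi$ and $\Theta_0=0$.
\FOR{stages $j=1,\dots,\ell+1$}
\STATE Take the next $T'$ samples if $j\le\ell$, and the next $T$ samples if $j=\ell+1$.
\STATE Run Algorithm~\ref{alg1} with $z_t=y_t-\Theta_{j-1}\tr\bar\varphi_t$ and $\tau_j=2^{\ell+2-j}\sigma$, to get $\widehat H_j$.
\STATE Abstain if it fails, or if $\norm{\widehat H_j}>3\tau_j/4$.
\STATE Set $\Theta_j=\Theta_{j-1}+V^{-1}\widehat\Pi\tr\widehat H_j$.
\ENDFOR
\STATE \emph{Accept}, and return $V$ and $\widehat\Theta=\Theta_{\ell+1}$.
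\end{algorithmic}
\end{algorithm}

On acceptance, the confidence region is the \emph{matrix ellipsoid}
\begin{equation}\label{ell}
\Upsilon_n=\big\{\Theta:(\Theta-\widehat\Theta)\tr V(\Theta-\widehat\Theta)\preceq\rho^2I\big\},\qquad
\rho=5\nu\sqrt{d+d_x+\ln(2/\delta)} .
\end{equation}
For a matrix $M\in\R^{d\times d_x}$, the confidence interval for $\ip M{\Theta^*}$ is
\begin{equation}\label{int}
\mathcal I_n(M)=\ip M{\widehat\Theta}\pm2\nu\,\norm{V^{-1/2}M}\frob\sqrt{\ln(4/\delta)} .
\end{equation}
On abstention, both sets are the whole space. The computation consists of $O(\ell d)$ eigenvalue or singular value decompositions and $O(nmd)$ further arithmetic operations.

\section{Theoretical Guarantees}\label{sec:thm}

\subsection{Coverage for Arbitrary Exogenous Noise}
Except with small probability, acceptance means that the whole error matrix is sub-Gaussian, up to a negligible remainder.

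\begin{theorem}\label{thm:cov}
Assume \ref{a1}, and let the parameters of Algorithm~\ref{alg2} be arbitrary, subject to the requirements above. There is a random $d\times d_x$ matrix $Z$, which is $\nu$-sub-Gaussian conditionally on $\CF_T$, such that
\begin{equation}\label{rep}
\PP\big(\text{RC-IV accepts and }\norm{V^{1/2}(\widehat\Theta-\Theta^*)-Z}>\sigma/n^2\big)\le\delta/2 .
\end{equation}
Consequently,
\[
\PP(\Theta^*\in\Upsilon_n)\ge1-\delta,\qquad \PP\big(\ip M{\Theta^*}\in\mathcal I_n(M)\big)\ge1-\delta\quad\text{for each fixed }M .
\]
\end{theorem}

The proof is in \ref{app:cov}. The levels $\sigma$ and $R$ need not be correct. A wrong guess can cause abstention, but it cannot invalidate the coverage.

The same estimate gives regions in other norms. By Talagrand's comparison inequality \cite[Section 8.6]{vershynin}, for every bounded set $\mathcal M$ of matrices, with probability at least $1-2e^{-y^2}$,
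\[
\sup_{M\in\mathcal M}|\ip MZ|\le c\,\nu\Big(\E\sup_{M\in\mathcal M}\ip M{\mathcal N}+y\sup_{M\in\mathcal M}\norm M\frob\Big),
\]
where $\mathcal N$ is a standard Gaussian matrix and $c$ is universal.

\subsection{Gaussian Size under Quantile Bounds}

\begin{theorem}\label{thm:size}
There is a universal constant $c$ with the following property. Assume \ref{a1}--\ref{a3}. Run RC-IV with the levels $\sigma,R$ of \ref{a3}, with $\gamma=\kappa/4$, and with $\ell$ such that
\[
2^\ell\ge\max\{n,\ 4R^2\norm{\Theta^*}/(s\sigma)\}.
\]
Suppose that
\begin{equation}\label{burn}
n\ge c\,L\ell\Big[\frac{R^2}{\kappa^2s^2}\Big(m+\ln\frac\ell\delta\Big)+\frac{dh}\kappa\ln\frac{d\ell}\delta\Big].
\end{equation}
Then, with probability at least $1-\delta$, the algorithm accepts and $\Pi\tr\Pi\preceq(9/8)^2V$. On this event,
\begin{equation}\label{rate}
\sup_{\Theta\in\Upsilon_n}\norm{\Pi(\Theta-\widehat\Theta)}\le\frac{c\,\sigma}\kappa\sqrt{\frac{L(d+\ln(1/\delta))}n},
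\end{equation}
and every $\mathcal I_n(M)$ has length at most
\[
\frac{c\,\sigma}{\kappa}\,\norm{(\Pi\tr\Pi)^{-1/2}M}\frob\sqrt{\frac{L\ln(4/\delta)}n}.
\]
\end{theorem}

The proof is in \ref{app:size}. These are the sizes of the Gaussian benchmark of Section~\ref{sec:iv}, up to a factor $O(\sqrt L/\kappa)$. The regressor level $R$ and the window $h$ enter only the sample size requirement. In the setting of Proposition~\ref{prop}, with $d_r=O(d)$ and fixed system constants, that requirement is linear in $d$ up to logarithms.

The parameters need not be known. One may run RC-IV on a finite grid $\mathcal T$ of parameter values, with $\delta/|\mathcal T|$ in place of $\delta$, and report the accepted run with the smallest $\rho$. A union bound preserves the coverage. Since \ref{a3} remains true when $\sigma$ or $R$ is increased, dyadic grids lose only constant factors, besides the added $\ln|\mathcal T|$.

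\subsection{A Lower Bound}
For a stable $C$, let $\Gamma=\lim_{L\to\infty}\Pi\tr\Pi$. This is the stationary covariance of the reference-driven part of $\varphi_k$.

\begin{theorem}\label{thm:low}
Fix $F$ and $G$. Let $\{\Upsilon_n'\}$ be regions with coverage at least $1-\delta$ for all parameter matrices and all noises satisfying \ref{a1}. Consider any $\Theta^*$ with $C$ stable and $\Gamma\succ0$. Let \ref{a1} hold, with $x_0=0$ and i.i.d.\ $\mathcal N(0,\sigma^2I)$ noise. Then
\[
\liminf_{n\to\infty}\PP\Big(\sup_{\Theta,\Theta'\in\Upsilon_n'}\norm{\Gamma^{1/2}(\Theta-\Theta')}\ge\frac{\sigma\,(d\,d_x/4)^{1/4}}{\sqrt n}\Big)\ge0.8-2\delta .
\]
\end{theorem}

The proof is in \ref{app:low}. Suppose that $d=O(d_x)$ and $\Gamma\preceq\chi^2\Pi\tr\Pi$, and fix $\delta<0.4$. Then \eqref{rate} is asymptotically optimal at each such system, up to a factor $O(\chi\sqrt L)$.

\section{Certified Robust Stabilization}\label{sec:ctrl}

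Because \eqref{ell} is an operator norm ball, it fits the small-gain approach to control from data \cite{dean}. After acceptance, write $\widehat\Theta=[\hat A\tr;\hat B\tr]$. Call a gain $K$ \emph{certified} if $\hat A+\hat BK$ is stable and
\[
\rho\,\big\lVert V^{-1/2}[I;K](zI-\hat A-\hat BK)^{-1}\big\rVert_{\mathcal H_\infty}<1 .
\]
Finding such a gain is a standard $\mathcal H_\infty$ state-feedback problem.

\begin{corollary}\label{cor}
Under \ref{a1}, the probability that some certified gain fails to stabilize $(A,B)$ is at most $\delta$.

Assume, in addition, the hypotheses of Theorem~\ref{thm:size}. Let $K_*$ be a stabilizing gain with $\norm{[I;K_*](zI-A-BK_*)^{-1}}_{\mathcal H_\infty}\le\mu$. If
\[
n\ge c\,L\sigma^2\mu^2\big(d+\ln(1/\delta)\big)/(\kappa s)^2
\]
for a sufficiently large universal $c$, then $K_*$ is certified with probability at least $1-2\delta$.
\end{corollary}

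\begin{proof}
Let $E=V^{1/2}(\Theta^*-\widehat\Theta)$, so that $A+BK=\hat A+\hat BK+E\tr V^{-1/2}[I;K]$. If $\Theta^*\in\Upsilon_n$, then $\norm E\le\rho$, and the small-gain theorem gives the first claim.

If the event of Theorem~\ref{thm:size} also occurs, then $\norm{V^{-1/2}}\le2/s$ and $\norm{\Theta^*-\widehat\Theta}\le2\rho/s<1/(2\mu)$. The small-gain theorem, applied around the true system, shows that $\hat A+\hat BK_*$ is stable and that $\norm{[I;K_*](zI-\hat A-\hat BK_*)^{-1}}_{\mathcal H_\infty}\le2\mu$. Finally, $\rho\,(2/s)\,2\mu<1$.
\end{proof}

\section{Conclusions}\label{sec:end}

With white Gaussian references and linear feedback, closed-loop state-space identification admits confidence regions that are valid for every exogenous noise. Under excitation and a conditional quantile bound, the same regions have Gaussian size up to a factor $O(\sqrt L/\kappa)$, both in operator norm and for individual entries.

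The constants were chosen to keep the proofs short. They are large, and no claim is made about numerical performance. Sharper constants, the removal of the factor $\sqrt L$ for white noise, and non-Gaussian references remain open.

\appendix

\section{Analysis of Rotating Clipped Regression}\label{app:prim}

In this appendix, $T$ denotes the number of samples given to Algorithm~\ref{alg1}.

\begin{lemma}\label{lem:gram}
For every input of Algorithm~\ref{alg1}, $\sum_tg_tg_t\tr\preceq4T\tau^2I$.
\end{lemma}

\begin{proof}
We may assume $N\ge1$. Let $Q_b$ be the value of $Q/(N\tau^2)$ after $b$ rounds, and let $\lambda_b=2q+2b$. We show by induction that
\begin{equation}\label{bar}
Q_b\prec\lambda_bI,\qquad \Tr(\lambda_bI-Q_b)^{-1}\le1/2 .
\end{equation}
This is clear for $b=0$. Assume it for $b-1$, and put
\[
D=Q_b-Q_{b-1}\succeq0,\qquad U_0=(\lambda_{b-1}I-Q_{b-1})^{-1},\qquad U=(\lambda_bI-Q_{b-1})^{-1}.
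\]
In the basis of round $b$, the matrices $U\preceq U_0$ are diagonal. In the same basis, the diagonal entries of $D$ are at most $1$, because $|v_i\tr g_t|\le\tau$. Therefore
\[
\Tr(UD)\le\Tr U\le1/2,\qquad \Tr(U^2D)\le\Tr U^2 .
\]
Hence $Y=U^{1/2}DU^{1/2}$ satisfies $0\preceq Y\preceq I/2$. It follows that $\lambda_bI-Q_b=U^{-1/2}(I-Y)U^{-1/2}\succ0$ and $(I-Y)^{-1}\preceq I+2Y$. Using $U_0-U=2UU_0$, we get
\[
\Tr(\lambda_bI-Q_b)^{-1}\le\Tr U+2\Tr(U^2D)\le\Tr U+2\Tr(UU_0)=\Tr U_0\le1/2 .
\]
This proves \eqref{bar}. At $b=q$ it gives $Q\preceq4qN\tau^2I\preceq4T\tau^2I$.
\end{proof}

\begin{lemma}\label{lem:ramer}
If $\psi\sim\mathcal N(0,I_m)$ and $f:\R^m\to\R^m$ is $\frac12$-Lipschitz, then
\[
\E\exp\big(\psi\tr f(\psi)-\Tr\nabla f(\psi)-\tfrac12\norm{f(\psi)}^2-\norm{\nabla f(\psi)}\frob^2\big)\le1 .
\]
\end{lemma}

\begin{proof}
The map $\psi\mapsto\psi-f(\psi)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
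\[
\E\big[\det(I-\nabla f)\,e^{\psi\tr f-\norm f^2/2}\big]=1 .
\]
If $\norm X\le1/2$, then $|\Tr X^j|\le2^{2-j}\norm X\frob^2$ for $j\ge2$. Since $\sum_{j\ge2}2^{2-j}/j\le1$,
\[
\ln\det(I-X)=-\sum_{j\ge1}\frac{\Tr X^j}j\ge-\Tr X-\norm X\frob^2 .
\]
Taking $X=\nabla f(\psi)$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:prim}
Let \eqref{prim} hold for $t=1,\dots,T$, with respect to some filtration $\{\CF_t\}$. Assume that $H$ is $\CF_0$-measurable and $\zeta_t$ is $\CF_{t-1}$-measurable. Assume that $\psi_t$ is standard normal, $\CF_t$-measurable and independent of $\CF_{t-1}$. Then there is an $\CF_T$-measurable matrix $Z$ such that
\begin{enumerate}
\item[(i)] $\widehat H=H+Z$ whenever Algorithm~\ref{alg1} does not fail;
\item[(ii)] given $\CF_0$, $Z$ is sub-Gaussian with parameter $4\sqrt{\tau^2+\norm H^2}\big/(\gamma\sqrt T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the orthogonal projections
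\[
J_t=\sum_{i\text{ active at }t}\mathbb I(|v_i\tr z_t|\le\tau)\,v_iv_i\tr ,
\]
and set $g_t=0$, $J_t=0$ for unused samples. Let
\[
X=\sum_{t=1}^T(\psi_tg_t\tr-HJ_t),\qquad Z=X/(qN_0).
\]
If all quotas are met, the $J_t$ of each round sum to $N_0I$. This gives (i).

All expectations below are conditional on $\CF_0$. As $qN_0\ge\gamma T$, claim (ii) follows from
\begin{equation}\label{mgf}
\E e^{\ip MX}\le\exp\big(8T(\tau^2+\norm H^2)\norm M\frob^2\big)\qquad\text{for all }M\in\R^{m\times q}.
\end{equation}

First, suppose that $\norm M\norm H\le1/2$. Given $\CF_{t-1}$, the basis, the active set and $\zeta_t$ are fixed. So $f=Mg_t$ is a $\frac12$-Lipschitz function of $\psi_t$, and $\nabla f=MJ_tH\tr$ almost everywhere. Indeed, if $Hv_i\neq0$, then $|v_i\tr z_t|=\tau$ has probability zero. If $Hv_i=0$, direction $i$ contributes nothing to either side. We have
\[
\psi_t\tr f-\Tr\nabla f=\ip M{\psi_tg_t\tr-HJ_t},\qquad \norm{\nabla f}\frob\le\norm H\norm M\frob .
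\]
Applying Lemma~\ref{lem:ramer} successively for $t=T,\dots,1$ yields
\[
\E\exp\Big(\ip MX-\tfrac12\sum_t\norm{Mg_t}^2\Big)\le\exp\big(T\norm H^2\norm M\frob^2\big).
\]
By Lemma~\ref{lem:gram}, $\sum_t\norm{Mg_t}^2\le4T\tau^2\norm M\frob^2$ on every path. Hence
\begin{equation}\label{small}
\E e^{\ip MX}\le\exp\big(T(2\tau^2+\norm H^2)\norm M\frob^2\big)\qquad\text{if }\norm M\norm H\le1/2 .
\end{equation}

Now let $M$ be arbitrary. We may assume $H\ne0$. Split the singular value decomposition as $M=M_1+M_2$, where $M_2$ contains the singular values above $1/(4\norm H)$. Then \eqref{small} applies to $2M_1$. The rank and the nuclear norm of $M_2$ satisfy
\[
\operatorname{rank}M_2\le16\norm H^2\norm{M_2}\frob^2,\qquad \norm{M_2}_*\le4\norm H\norm{M_2}\frob^2 .
\]
Let $P$ be the orthogonal projection onto the range of $M_2$, so that
\[
2\psi_t\tr M_2g_t\le\tfrac14\norm{P\psi_t}^2+4\norm{M_2g_t}^2 .
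\]
Together with Lemma~\ref{lem:gram} and $\norm{\sum_tJ_t}\le T$, this gives
\[
2\ip{M_2}X\le\tfrac14\sum_t\norm{P\psi_t}^2+T(16\tau^2+8\norm H^2)\norm{M_2}\frob^2 .
\]
The sum on the right is chi-square with $T\operatorname{rank}M_2$ degrees of freedom, so
\[
\E\exp\Big(\tfrac14\sum_t\norm{P\psi_t}^2\Big)=2^{(T\operatorname{rank}M_2)/2}\le\exp\big(6T\norm H^2\norm{M_2}\frob^2\big).
\]
Thus $\E e^{2\ip{M_i}X}\le\exp(16T(\tau^2+\norm H^2)\norm{M_i}\frob^2)$ for $i=1,2$. The Cauchy--Schwarz inequality and $\norm{M_1}\frob^2+\norm{M_2}\frob^2=\norm M\frob^2$ give \eqref{mgf}.
\end{proof}

\section{Proof of Theorem \ref{thm:cov} (Coverage)}\label{app:cov}

Let $T_j$ be the length of stage $j$. By \eqref{reg} and \ref{a1}, Lemma~\ref{lem:prim} applies to every stage that is run, with the filtration started at the beginning of that stage. The regression matrices are
\[
H_0=\Pi,\qquad H_j=\Pi(\Theta^*-\Theta_{j-1})\quad(j\ge1).
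\]
Let $Z_j$ be the matrix given by the lemma, and set $Z_j=0$ if stage $j$ is not run.

Let $\mathcal E$ be the event that, for all stages that are run,
\begin{equation}\label{good}
\norm{Z_0}\le\frac{\varepsilon}{\sqrt\ell}\,(R+\norm\Pi),\qquad \norm{Z_j}\le\varepsilon(\tau_j+\norm{H_j})\quad(j\ge1).
\end{equation}
Apply \eqref{net} with $\beta=\delta/(2\ell+4)$, and use $q\le m$ and $T\ge\ell T'$. This gives $\PP(\mathcal E)\ge1-\delta/2$.

\emph{What the tests certify.} Suppose that $\mathcal E$ occurs and stage $0$ is passed. The test implies $V\succ0$ and $\varepsilon\le1/9$. Inserting $\norm\Pi\le\norm{\widehat\Pi}+\norm{Z_0}$ into \eqref{good}, we find
\[
\norm{\widehat\Pi-\Pi}\le\frac98\cdot\frac{\varepsilon(R+\norm{\widehat\Pi})}{\sqrt\ell}\le\frac{s_{\min}(\widehat\Pi)}{8\sqrt\ell}.
\]
The matrix $O=\widehat\Pi V^{-1/2}$ has orthonormal columns. With $\Xi=O\tr(\widehat\Pi-\Pi)V^{-1/2}$, we obtain
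\begin{equation}\label{xi}
\norm\Xi\le\frac1{8\sqrt\ell},\qquad \frac78\le s_{\min}(\Pi V^{-1/2})\le\norm{\Pi V^{-1/2}}\le\frac98 .
\end{equation}
Likewise, if stage $j\ge1$ is passed, then $\norm{H_j}\le\frac98(\frac34+\frac19)\tau_j\le\tau_j$.

\emph{The error recursion is linear.} Put $E_j=V^{1/2}(\Theta^*-\Theta_j)$, so that $H_j=\Pi V^{-1/2}E_{j-1}$. Since $O\tr\widehat\Pi V^{-1/2}=I$, each passed stage gives
\begin{equation}\label{rec}
E_j=E_{j-1}-O\tr(H_j+Z_j)=\Xi E_{j-1}-O\tr Z_j .
\end{equation}

Let $\widetilde Z_j=Z_j$ if stage $j$ is run, $\norm{H_j}\le\tau_j$ and $\norm\Xi\le1/(8\sqrt\ell)$. Otherwise, let $\widetilde Z_j=0$. These conditions are measurable at the start of stage $j$. So, conditionally on that start, $\widetilde Z_j$ is sub-Gaussian with parameter $6\tau_j/(\gamma\sqrt{T_j})$. Define
\[
Z=\sum_{j=1}^{\ell+1}\Xi^{\ell+1-j}O\tr\widetilde Z_j ,
\]
with $Z=0$ if stage $0$ is not passed.

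The matrices $\Xi$ and $O$ are $\CF_T$-measurable. We also have $T'\ge T/(2\ell)$ and $\tau_{\ell+1-i}=2^{i+1}\sigma$. By successive conditioning, $Z$ is sub-Gaussian given $\CF_T$, with squared parameter at most
\[
\frac{144\,\sigma^2}{\gamma^2T}\Big(1+2\ell\sum_{i\ge1}\frac{4^i}{(64\ell)^i}\Big)\le\frac{144\,\sigma^2}{\gamma^2T}\cdot\frac{17}{15}\le\nu^2 .
\]

If $\mathcal E$ occurs and the algorithm accepts, then $\widetilde Z_j=Z_j$ for all $j\ge1$. By \eqref{rec},
\[
V^{1/2}(\widehat\Theta-\Theta^*)=Z-\Xi^{\ell+1}E_0 .
\]
By \eqref{xi}, $\norm{E_0}\le\frac87\norm{H_1}\le\frac87\,2^{\ell+1}\sigma$. Hence the last term has norm at most $4^{-\ell}\sigma\le\sigma/n^2$. This proves \eqref{rep}.

\emph{Coverage.} By \eqref{net}, $\norm Z\le0.9\rho$ with probability at least $1-\delta/2$. Also $\sigma/n^2\le\nu/13\le0.1\rho$. Together with \eqref{rep}, this proves the claim for $\Upsilon_n$.

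For the interval, note that $M'=V^{-1/2}M$ is $\CF_T$-measurable (set $M'=0$ if stage $0$ is not passed). With probability at least $1-\delta/2$,
\[
|\ip{M'}Z|\le\nu\norm{M'}\frob\sqrt{2\ln(4/\delta)} .
\]
Acceptance forces $d\le T\le n$. So the remainder has Frobenius norm at most $\sqrt d\,\sigma/n^2\le\nu/13$, which the factor $2$ in \eqref{int} absorbs. \qed

\section{Proofs of Theorem \ref{thm:size} and Proposition \ref{prop} (Size)}\label{app:size}

\begin{proof}[Proof of Theorem \ref{thm:size}]
For $c$ large enough, \eqref{burn} implies
\begin{equation}\label{need}
\varepsilon\le\frac s{54R},\qquad T'\ge\frac{16\,dh}\kappa\ln\frac{4(\ell+2)d^2}\delta .
\end{equation}
Note that $s\le\norm\Pi\le R$.

\emph{There are enough moderate samples.} Fix a stage $j$, a round and a basis vector $v_i$. If $j=0$, take $a=v_i$ and a fixed unit $v$. If $j\ge1$, take $v=v_i$, and let $a$ be the direction of $(\Theta^*-\Theta_{j-1})v_i$. If this vector vanishes, or the stage is not run, use fixed unit vectors for whatever is undefined. When the round starts after sample $t_0$, both $v$ and $a$ are $\CG_{t_0}$-measurable.

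The round contains $N_h=\lfloor T_j/(qh)\rfloor\ge T_j/(2qh)$ consecutive disjoint windows of length $h$. Let $f_b$ be the fraction of $(v,a)$-moderate samples in window $b$ if $\Omega_{t_0+(b-1)h}$ occurs. Otherwise, let $f_b=1$. By \ref{a3}, $f_b\in[0,1]$ has conditional mean at least $\kappa$. Hence $e^{-f_b}$ has conditional mean at most $e^{-(1-1/e)\kappa}$, and Markov's inequality gives
\[
\PP\Big(\sum_{b=1}^{N_h}f_b<\frac{\kappa N_h}2\Big)\le e^{-\kappa N_h/8}\le e^{-\kappa T'/(16dh)} .
\]

There are at most $(\ell+2)d^2$ choices of stage, round and basis vector. By \eqref{need} and \ref{a3}, with probability at least $1-\delta/2$, each choice has at least $\kappa hN_h/2\ge\gamma T_j/q$ moderate samples. Being an integer, this count is then at least the quota $N_0$. We intersect this event with the event $\mathcal E$ of \eqref{good}. The intersection has probability at least $1-\delta$, and we show that the algorithm accepts on it.

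\emph{Stage $0$.} A moderate sample is a hit as long as the vector is active, so all quotas are met. By \eqref{good}, $\norm{\widehat\Pi-\Pi}\le2\varepsilon R\le s/27$. Thus $s_{\min}(\widehat\Pi)\ge s/2$ and $\norm{\widehat\Pi}\le2R$. It follows that
\[
9\varepsilon(R+\norm{\widehat\Pi})\le27\varepsilon R\le s/2\le s_{\min}(\widehat\Pi).
\]
So the stage is passed, and \eqref{xi} holds.

\emph{Later stages.} We show by induction that stage $j$ is reached with
\begin{equation}\label{ind}
\norm{E_{j-1}}\le\frac{s\,\tau_j}{4R}.
\end{equation}
For $j=1$, this follows from $\norm{E_0}\le2R\norm{\Theta^*}$ and the choice of $\ell$.

Given \eqref{ind}, we have $\norm{\Theta^*-\Theta_{j-1}}\le2\norm{E_{j-1}}/s\le\tau_j/(2R)$. Since $z_t=\bar w_t+(\Theta^*-\Theta_{j-1})\tr\bar\varphi_t$, every moderate sample satisfies
\[
|v_i\tr z_t|\le\sigma+\tau_j/2\le\tau_j .
\]
So all quotas are met. Moreover, $\norm{H_j}\le\frac98\norm{E_{j-1}}\le\tau_j/2$. Then \eqref{good} gives $\norm{Z_j}\le\frac32\varepsilon\tau_j\le s\tau_j/(36R)$. Hence $\norm{\widehat H_j}\le3\tau_j/4$, and the stage is passed. By \eqref{rec},
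\[
\norm{E_j}\le\Big(\frac1{32}+\frac1{36}\Big)\frac{s\,\tau_j}R\le\frac{s\,(\tau_j/2)}{4R},
\]
which is \eqref{ind} for the next stage.

Thus the algorithm accepts, and \eqref{xi} gives $\Pi\tr\Pi\preceq(9/8)^2V$. The size bounds follow from \eqref{par}--\eqref{int} and $T\ge n/(6L)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Here $c$ denotes constants that depend only on $\alpha,c_0,\lambda$. Put $R_0=\sigma_0+\norm G+\norm{BG}$ and $\lambda_1=(1+\lambda)/2$. Both $w_k$ and $\varphi_k$ are linear in the variables $(e_{k-j}/\sigma_0,\,r_{k-j})$, with coefficient matrices of norm at most $cR_0\lambda_1^j$. In particular, $\norm\Pi\le R$ if $c_1$ is large enough.

Let $\CG_t$ be generated by $\{e_k,r_k:k<tL\}$. Let $\Omega_t$ be the event that $\norm{e_k}/\sigma_0$ and $\norm{r_k}$ are at most $(nm/\delta)^c$ for all $k<tL$. For a suitable $c$, a union bound over times and coordinates gives $\PP(\bigcap_t\Omega_t)\ge1-\delta/4$.

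Fix $h/2<i\le h$. Split $\bar w_{t+i}$ and $\bar\varphi_{t+i}$ into the contributions of the times $k<tL$ and the remaining parts $w^\circ$ and $\varphi^\circ$. The latter are independent of $\CG_t$. By the choice of $h$, the former have norm at most $\min\{\sigma/3,R/2\}$ on $\Omega_t$. Therefore, for every fixed unit $v$,
\[
\PP(|v\tr w^\circ|\le2\sigma/3)\ge1/2-\delta/4\ge1/4 .
\]

Fix a unit $a$. Apply the tail assumption to the lag-$j$ noise term of $a\tr\varphi^\circ$, with $y=(32(j+1)^2)^{1/\alpha}$. Outside an event of probability $1/16$, these terms sum to at most $cR_0$ in absolute value. By Chebyshev's inequality, the same holds for the Gaussian part. So $\PP(|a\tr\varphi^\circ|>R/2)\le1/8$ if $c_1$ is large enough.

By independence, both bounds hold conditionally on $\CG_t$ for $\CG_t$-measurable $v$ and $a$. On $\Omega_t$, sample $t+i$ is thus moderate with conditional probability at least $1/8$. At least half of the indices $i\le h$ exceed $h/2$, which gives $\kappa=1/16$.
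\end{proof}

\section{Proof of Theorem \ref{thm:low} (Lower Bound)}\label{app:low}

We use the second moment method for mixtures \cite{ingster}. Let $\theta=(d\,d_x/4)^{1/4}$. Let $M=\theta\,av\tr$, where $a$ and $v$ are independent and uniform on $\{\pm d^{-1/2}\}^d$ and $\{\pm d_x^{-1/2}\}^{d_x}$. Put
\[
\Delta_M=\sigma\,\Gamma^{-1/2}M/\sqrt n,\qquad \Theta_M=\Theta^*+\Delta_M .
\]

Let $\varphi_k^w$ be the regressor of the system $\Theta^*$, driven by the Gaussian noise $\{w_k\}$ with zero references. Let $\varphi_k^M$ be the regressor of the system $\Theta_M$, driven by the references with zero noise. Denote by $\PP_M$ the law of the data when $\Theta_M$ is driven by the references and by the noise $w_k-\Delta_M\tr\varphi_k^w$. This noise satisfies \ref{a1}, so $\PP_M(\Theta_M\in\Upsilon_n')\ge1-\delta$.

By linearity and induction on $k$, the regressor under $\PP_M$ is $\varphi_k^w+\varphi_k^M$. Consequently,
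\[
x_{k+1}-(\Theta^*)\tr\varphi_k=w_k+\Delta_M\tr\varphi_k^M .
\]
These residuals and the references determine the data. Given the references, $\PP_M$ is therefore a Gaussian shift of $\PP$. Let $\bar\PP$ be the average of the laws $\PP_M$, and let $M'$ be an independent copy of $M$. The chi-square divergence of $\bar\PP$ from $\PP$, conditionally on the references, equals
\[
\E_{M,M'}\exp\Big(\sigma^{-2}\sum_{k<n}(\Delta_M\tr\varphi_k^M)\tr(\Delta_{M'}\tr\varphi_k^{M'})\Big)-1 .
\]

Since $\Theta_M\to\Theta^*$ and $C$ is stable, the impulse responses defining $\varphi^M$ converge in $\ell^1$ to those of $\Theta^*$. Hence $n^{-1}\sum_k\varphi_k^M(\varphi_k^{M'})\tr\to\Gamma$ in probability. As $M$ takes finitely many values, the conditional divergence tends in probability to $\E e^{\ip M{M'}}-1$. The variables $\sqrt d\,a\tr a'$ and $\sqrt{d_x}\,v\tr v'$ are independent and $1$-sub-Gaussian, so
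\[
\E e^{\ip M{M'}}\le\E\exp\Big(\frac{\theta^4(v\tr v')^2}{2d}\Big)\le\Big(1-\frac{\theta^4}{d\,d_x}\Big)^{-1/2}=\frac2{\sqrt3}.
\]

Total variation distance is at most $1$, and at most half the square root of the chi-square divergence. By bounded convergence, the distance between $\bar\PP$ and $\PP$ has upper limit at most $\frac12(2/\sqrt3-1)^{1/2}<0.2$.

Under $\bar\PP$, the region contains some $\Theta_M$ with probability at least $1-\delta$. So, under $\PP$ and for large $n$, it contains both $\Theta^*$ and some $\Theta_M$ with probability at least $0.8-2\delta$. Since $\norm{\Gamma^{1/2}\Delta_M}=\sigma\theta/\sqrt n$, the theorem follows. \qed

\end{document}
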